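# A vanishing duality gap for mixed-integer recourse models from one sweep of scaled cuts

Claude

*Autonomous unpublished manuscript*

## Abstract

Convexifying the scenarios of a mixed-integer recourse model separately leaves a duality gap that need not shrink as scenarios are added. Scaled cuts close this gap in the limit of repeated rounds, each involving every scenario. We show that it suffices to treat each sampled scenario once: add its cost to a convex function and take the convex envelope. For a bounded first-stage region and finite, lower semi-continuous, integrable costs, the normalized result converges almost surely to the convex envelope of the expected cost. For Lipschitz costs, the expected error after $N$ scenarios is $O(N^{-1/2})$, the worst-case order of solving the sample average approximation exactly. If in addition the optimal solution is unique, then the expected gap to that approximation is $o(N^{-1/2})$. For discontinuous costs with a fixed recourse matrix, bounded data and integer variables, and a bounded right-hand side density, the sharp order is $N^{-1/3}$. Convergence of the bound and the Lipschitz rate extend to bounded multi-stage models with relatively complete recourse, using one convex envelope per node of a sampled tree.

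**Keywords:** stochastic programming, mixed-integer recourse, scaled cuts, duality gap, sampling

## 1 Introduction

Planning problems with indivisible decisions and uncertain data lead to mixed-integer recourse (MIR) models. Realistic distributions have very many scenarios, so one would like to solve mixed-integer programs (MIPs) for one scenario at a time and to pass only linear cuts between them. The obstacle is that the convex envelope of a sum may exceed the sum of the convex envelopes. A bound of Birge and Dempster (1996) suggested that the resulting duality gap fades as the number of scenarios grows. Examples of Carøe and Schultz (1999) and Sen et al. (2000) show that it need not.

Van der Laan and Romeijnders (2021) discovered that linear cuts can nevertheless close the gap. Their *scaled cuts* insert the current outer approximation into the scenario subproblems, and the iterated closure of these cuts converges to the convex envelope of the expected cost. Their theorem assumes a finite distribution. Every round convexifies every scenario and optimizes over scaling factors, and the number of rounds tends to infinity.

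We prove that the repeated rounds can be dispensed with. Take the scenario cost functions $f_1,\dots,f_N$ one after another, and compute

$$\Phi_0=0,\qquad \Phi_k=\operatorname{co}(\Phi_{k-1}+f_k).$$

We call this recursion a *sweep*. Each step is a scaled cut closure for a single scenario with a prescribed scaling factor, after which that scenario is discarded. One step can lose a constant amount, so one might expect a total loss of order $N$. For sampled Lipschitz costs, the expected total loss is only $O(\sqrt N)$. Thus the vanishing gap that fails for separate convexification holds for sequential convexification, with the same number of single-scenario envelopes.

Under the standing assumptions of Section 2.1, we obtain the following results.

- For independent samples, $\Phi_N/N$ converges uniformly and almost surely to the convex envelope of the expected cost. The distribution may be continuous and the costs discontinuous (Theorem 1).
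- For Lipschitz costs, one sweep gives a statistical lower bound and a feasible solution whose expected values differ by $O(N^{-1/2})$, with an explicit constant. With a unique optimum and finite variance, the bound has the same limit distribution as the sample average approximation (SAA). An $O(N^{-1/2})$ bound on the gap also holds for any $N$ equally likely Lipschitz scenarios in random order (Theorem 2).
- For a fixed recourse matrix, bounded data and integer variables, and a bounded right-hand side density, the error is $O(N^{-1/3})$, and this order is attained (Theorem 3 and Proposition 1).
- For bounded multi-stage models with relatively complete recourse, one depth-first traversal of a sampled tree gives a consistent bound. For Lipschitz value functions, the errors of the stages add up (Theorem 4).

These results concern the strength of the relaxation. The steps of a sweep are sequential, and a single envelope may need a number of cuts exponential in the first-stage dimension.

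Section 2 gives the model and discusses earlier work. Section 3 states the main results, Section 4 treats computation, and Section 5 proves the theorems. Section 6 concludes.

*Notation:* Norms are Euclidean, and $g$ is a standard normal vector independent of everything else. The Gaussian width of a compact set $S\subseteq\mathbb R^n$ is $w(S)=\mathbb E\max_{x\in S}g^\top x$. It is at most $r\sqrt n$ if $S$ lies in a ball of radius $r$. For a lower semi-continuous (lsc) function $\Psi:S\to\mathbb R$, the convex envelope is

$$\operatorname{co}(\Psi)(x)=\min\{\mathbb E\Psi(Z):\ \mathbb EZ=x\},\qquad x\in\operatorname{conv}(S),\tag{1}$$

where $Z$ ranges over finitely supported random points of $S$. The minimum is attained and $\operatorname{co}(\Psi)$ is lsc (Rockafellar and Wets 2009, Corollary 3.47). Minimizers are always selected measurably (ibid., Chapter 14).

## 2 Problem Description and Literature Review

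### 2.1 Problem Description

The two-stage model is

$$\eta^*=\min_{x\in X}\{c^\top x+Q(x)\},\qquad Q(x)=\mathbb E\,v_\omega(x),$$

with second-stage costs

$$v_\omega(x)=\min_y\{q_\omega^\top y:\ W_\omega y=h_\omega-T_\omega x,\ y\in Y\times\mathbb R_+^{r}\},$$

where $Y$ is a set of integer vectors. Our standing assumptions are as follows.

(A1) $X\subseteq\mathbb R^n$ is the non-empty set of mixed-integer points of a polytope.

(A2) Every $v_\omega$ is finite and lsc on $X$.

(A3) $\mathbb E\sup_{x\in X}|v_\omega(x)|<\infty$.

The support $\Omega$ of $\omega$ may be infinite. Lower semi-continuity is automatic if $Y$ is finite, or if $Y$ consists of all non-negative integer vectors and $W_\omega$ is rational (Schultz 1995).

We write $\bar X=\operatorname{conv}(X)$, $w=w(X)$, $f_\omega(x)=c^\top x+v_\omega(x)$ and $f=\mathbb Ef_\omega$. These functions have domain $X$, and $f$ is lsc by Fatou's lemma. For scenarios $\omega_1,\dots,\omega_N$, let $f_k=f_{\omega_k}$ and

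$$\eta_N^{\rm SAA}=\min_X\frac1N\sum_{k=1}^Nf_k .$$

Computing this value means solving a MIP that contains all $N$ scenarios.

### 2.2 Decomposition and Sampling for MIR Models

Dual decomposition without branching (Carøe and Schultz 1999) and Lagrangian cuts (Zou et al. 2019) replace $Q$ by $\mathbb E\operatorname{co}(v_\omega)$. One can remove the resulting gap by giving up linearity, through non-convex cuts (Ahmed et al. 2022, Deng and Xie 2024, Bansal and Küçükyavuz 2026) or non-linear multipliers (Cifuentes et al. 2024, Zhang and Jiang 2026). Such terms generally require additional variables.

Scaled cuts retain linearity. For finite $\Omega$ and a rational convex polyhedral $\phi\le Q$, van der Laan and Romeijnders (2021) prove that the iterates of

$$\operatorname{SCC}(\phi)=\sup_{\tau_\omega\ge0}\frac{\mathbb E\operatorname{co}(v_\omega+\tau_\omega\phi)}{1+\mathbb E\tau_\omega}\tag{2}$$

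converge uniformly to $\operatorname{co}(Q)$. Romeijnders and van der Laan (2024) obtain asymptotic convergence on multi-stage scenario trees by repeatedly improving cuts in extended spaces. These two papers are the closest to ours.

Updating an approximation after each sample goes back to stochastic decomposition for continuous recourse (Higle and Sen 1991). Powell et al. (2004) learn separable concave functions by restoring concavity after each observation. In our setting, the expected cost itself may be non-convex and non-separable.

Our analysis borrows from follow-the-perturbed-leader algorithms (Kalai and Vempala 2005), extended to non-convex losses by Agarwal et al. (2019) and Suggala and Netrapalli (2020). Hazan (2019, revised version, Algorithm 40) analyses Gaussian perturbations in terms of the Gaussian width. Our Lemma 3 is a variant of that estimate, and we claim no novelty for it. These algorithms minimize the sum of *all* past losses, which here is the very problem to be decomposed. We use the fact that their analysis depends only on quantities that convexification preserves.

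## 3 One Sweep of Scaled Cuts

### 3.1 The Sweep and Its Primal Form

**Definition 1** (sweep). Given $\omega_1,\omega_2,\dots$, let $\Phi_0=0$ and

$$\Phi_k=\operatorname{co}(\Phi_{k-1}+f_k),\qquad k\ge1,$$

where the sum is a function on $X$. The *sweep bound* is $\hat\eta_N=\min_X\Phi_N/N$.

The corresponding approximation of $Q$ is $\phi_k(x)=\Phi_k(x)/k-c^\top x$. It satisfies

$$\phi_{k+1}=\frac{\operatorname{co}(v_{\omega_{k+1}}+k\phi_k)}{1+k},$$

which is (2) with one scenario and $\tau=k$. Induction gives

$$\sum_{k=1}^N\operatorname{co}(f_k)\le\Phi_N\le\sum_{k=1}^Nf_k\quad\text{on }X.\tag{3}$$

Hence $\hat\eta_N$ lies between the Lagrangian bound of the sample and $\eta_N^{\rm SAA}$. As in stochastic decomposition, the cuts are valid for the sample average rather than for $Q$. For an independent and identically distributed (i.i.d.) sample, evaluating (3) at an optimal solution gives $\mathbb E\hat\eta_N\le\mathbb E\eta_N^{\rm SAA}\le\eta^*$.

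**Example 1.** Let $X=[0,2]$ and $c=0$, let $\omega$ be uniform on $\{0,1\}$, and let

$$v_\omega(x)=\min\{y_1+y_2:\ 2z+y_1-y_2=\omega+x,\ z\in\{0,1\},\ y\ge0\}.$$

Then $v_1(x)=|x-1|$ and $v_0(x)=1-|x-1|$, so $\eta^*=1/2$. Since $\operatorname{co}(v_0)=0$, the Lagrangian bound is $0$ for every sample.

The sweep gives $\Phi_k(x)=a_k|x-1|+b_k$. Scenario $1$ raises $a_k$ by one. Scenario $0$ moves one unit from $a_k$ to $b_k$ if $a_k\ge1$, and is lost entirely otherwise. Thus $a_k$ is a random walk reflected at zero. The number of lost scenarios is the maximum of a simple random walk, whose mean is asymptotic to $\sqrt{2N/\pi}$. Therefore

$$\eta^*-\mathbb E\hat\eta_N\sim\sqrt{2/(\pi N)} .$$

The order of the scenarios matters: if all zeros come first, then $\hat\eta_N=0$. ◇

The next lemma identifies what convexification preserves.

**Lemma 1.** *Let $\Psi$ be finite and lsc on a non-empty compact set $S$, and let $H$ be continuous and concave on $\operatorname{conv}(S)$. Then*

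$$\min_S(\operatorname{co}(\Psi)+H)=\min_{\operatorname{conv}(S)}(\operatorname{co}(\Psi)+H)=\min_S(\Psi+H).$$

*Proof.* For $x\in\operatorname{conv}(S)$, let $Z$ be optimal in (1). Jensen's inequality gives $\operatorname{co}(\Psi)(x)+H(x)\ge\mathbb E[\Psi(Z)+H(Z)]\ge\min_S(\Psi+H)$. Conversely, $\operatorname{co}(\Psi)\le\Psi$ on $S$. □

The primal form of the sweep follows from the familiar link between iterated envelopes and martingales (Aumann and Maschler 1995, Beiglböck and Nutz 2014).

**Lemma 2.** *Fix the scenarios and $x\in\bar X$. Then $\Phi_N(x)$ is the minimum of $\mathbb E\sum_{k=1}^Nf_k(Z_k)$ over finitely supported random points $Z_1,\dots,Z_N$ of $X$ such that, with $Z_{N+1}=x$,*

$$\mathbb E[Z_k\mid Z_{k+1}]=Z_{k+1},\qquad k=1,\dots,N.$$

*Proof.* For any such points, convexity gives

$$\mathbb E\Phi_k(Z_{k+1})\le\mathbb E\Phi_k(Z_k)\le\mathbb E\Phi_{k-1}(Z_k)+\mathbb Ef_k(Z_k).$$

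The outer terms are equal if, given $Z_{k+1}$, the point $Z_k$ is optimal in (1) for $\Phi_{k-1}+f_k$. Now sum over $k$. □

Non-anticipativity requires the scenario copies $Z_k$ of the decision to be equal. The Lagrangian relaxation only requires equal means, whereas the sweep requires a martingale. A bounded martingale cannot move much in most of its steps, so it has little room to adapt to individual scenarios.

### 3.2 Two-Stage Models

**Theorem 1.** *Let $\omega_1,\omega_2,\dots$ be i.i.d. copies of $\omega$. Almost surely, $\phi_N\to\operatorname{co}(Q)$ uniformly on $\bar X$, and $\hat\eta_N\to\eta^*$.*

*Proof.* Given in Section 5.3. □

The sweep also yields a decision. For $p\in\mathbb R^n$, let

$$x_k(p)\in\operatorname*{argmin}_{x\in X}\{\Phi_{k-1}(x)-p^\top x\},$$

selected using only $p$ and the first $k-1$ scenarios. For $\sigma>0$, define $\hat x_\sigma=x_K(\sigma g)$, where $K$ is an independent uniform element of $\{1,\dots,N\}$. Computing $\hat x_\sigma$ takes one master problem with perturbed costs.

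**Theorem 2.** *Suppose that $f_\omega$ is $L_\omega$-Lipschitz on $X$, with $0<L^2:=\mathbb EL_\omega^2<\infty$. Put $\varepsilon_N=Lw\sqrt{2\pi/N}$.*

*(i) For an i.i.d. sample and $\sigma=L\sqrt{\pi N/2}$,*

$$\mathbb E\hat\eta_N\le\eta^*\le\mathbb Ef(\hat x_\sigma)\le\mathbb E\hat\eta_N+\varepsilon_N .$$

*(ii) For an i.i.d. sample, if $f$ has a unique minimizer $x^*$, then $\mathbb E[\eta_N^{\rm SAA}-\hat\eta_N]=o(N^{-1/2})$. If moreover $f_\omega(x^*)$ has finite variance, then $\sqrt N(\hat\eta_N-\eta^*)$ converges in distribution to a centered normal variable with that variance.*

*(iii) Let $\Omega$ consist of $N$ equally likely scenarios, each used once, in uniformly random order. Then $\hat\eta_N\le\eta^*$ always, and $\mathbb E\hat\eta_N\ge\eta^*-3\varepsilon_N$.*

*Proof.* Given in Section 5.2. □

The limit in (ii) is the classical limit of the SAA value (Shapiro 1991). To first order, nothing is lost by never solving a MIP with more than one scenario. In Example 1, $\varepsilon_N=2/\sqrt N$, while the true error of the bound is about $0.8/\sqrt N$.

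Up to moment conditions, the Lipschitz assumption holds if the first stage is pure integer, or if the continuous second-stage variables alone provide complete recourse. The next result allows jumps.

**Theorem 3.** *Suppose that $W_\omega=W$ is fixed, $Y$ is finite, and $(q_\omega,T_\omega,h_\omega)$ has bounded support. Suppose also that $h_\omega$ has a uniformly bounded conditional density given $T_\omega$. Then there is a constant $C$, depending on the model but not on $N$, such that for an i.i.d. sample and $\sigma=N^{2/3}$,*

$$\mathbb E\hat\eta_N\le\eta^*\le\mathbb Ef(\hat x_\sigma)\le\mathbb E\hat\eta_N+CN^{-1/3}.$$

*Proof.* Given in Section 5.2. □

Both rates are sharp. The first cannot be improved in general even by solving the SAA exactly.

**Proposition 1.** *(i) There is a universal $\kappa>0$ such that, for every $n$, some model with $X=[0,1]^n$ and $L=1$ satisfies $\liminf_N\sqrt N(\eta^*-\mathbb E\eta_N^{\rm SAA})\ge\kappa w$.*

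*(ii) Some model with $n=1$ satisfies the assumptions of Theorem 3 and has $\eta^*-\mathbb E\hat\eta_N\ge N^{-1/3}/16$ for all $N$.*

*Proof.* Given in the appendix. □

### 3.3 Multi-Stage Models

Consider stages $t=1,\dots,T$, and let $\xi^t$ be the history of the data up to stage $t$, with $\xi^1$ deterministic. Any dependence between stages is allowed. The value functions are

$$v_t(x_{t-1},\xi^t)=\min\{c_t^\top x_t+Q_{t+1}(x_t,\xi^t):\ x_t\in F_t(x_{t-1},\xi^t)\},$$

$$Q_{t+1}(x_t,\xi^t)=\mathbb E[v_{t+1}(x_t,\xi^{t+1})\mid\xi^t],\qquad Q_{T+1}=0.$$

Here $F_t(x_{t-1},\xi^t)=\{x_t\in X_t:A_tx_t+B_tx_{t-1}\ge h_t\}$, and $c_t,A_t,B_t,h_t$ are measurable functions of $\xi^t$. The set $X_0$ is a single point, and $\eta^*=v_1$. In place of (A1)–(A3), we assume the following.

(B1) Each $X_t$ is the set of mixed-integer points of a polytope, and the vectors $c_t$ are uniformly bounded.

(B2) $F_t(x_{t-1},\xi^t)\ne\emptyset$ for every history and every $x_{t-1}\in X_{t-1}$.

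Build a tree by conditional sampling, so that each node at stage $t<T$ has $N_t$ conditionally i.i.d. children. A node $\nu$ at stage $t$ has history $\xi_\nu$, cost vector $c_\nu$ and weight $\rho_\nu=1/(N_1\cdots N_{t-1})$. Let $S_\nu$ be the set of decisions $(x_1,\dots,x_t)$ that are feasible along the path to $\nu$. We give the root a formal parent whose set is a single point.

**Definition 2** (tree sweep). Let $\nu$ be a node at stage $t$ with parent $\mu$, and let $\Phi$ be convex polyhedral on $\operatorname{conv}(S_\mu)$. The function $\operatorname{Sweep}(\nu,\Phi)$ is computed as follows.

1. Put $\Psi_0=\Phi+\rho_\nu c_\nu^\top x_t$ on $\operatorname{conv}(S_\nu)$.
2. For the children $\nu_1,\dots,\nu_N$ of $\nu$, in sampling order, put $\Psi_k=\operatorname{Sweep}(\nu_k,\Psi_{k-1})$. At a leaf, $N=0$.
3. Minimize $\Psi_N$ over $x_t$ subject to $(x_1,\dots,x_t)\in S_\nu$. Return the convex envelope of the resulting function on $S_\mu$.

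The *tree sweep bound* is the number $\hat\eta=\operatorname{Sweep}(\text{root},0)$.

Each $S_\nu$ is a finite union of polytopes, so all functions $\Psi_k$ are convex polyhedral. There is one envelope per node, and it involves only linear cuts and the constraints of a single path. For $T=2$ we recover the bound of Definition 1.

**Theorem 4.** *Assume (B1) and (B2).*

*(i) The bound $\hat\eta$ is at most the optimal value of the sampled tree, and $\mathbb E\hat\eta\le\eta^*$. Moreover, $\mathbb E|\hat\eta-\eta^*|\to0$ as $\min_tN_t\to\infty$.*

*(ii) Suppose that every $v_{t+1}(\cdot,\xi^{t+1})$ is $L_t$-Lipschitz on $X_t$, with $L_t>0$. Let $\Psi_k$ be the functions at the root, let $K$ be independent and uniform on $\{1,\dots,N_1\}$, and let $\hat x$ minimize*

$$\Psi_{K-1}(x)-(1-K/N_1)c_1^\top x-L_1\sqrt{\pi/(2N_1)}\,g^\top x$$

*over $X_1$. Then*

$$\eta^*\le\mathbb E[c_1^\top\hat x+Q_2(\hat x,\xi^1)]\le\mathbb E\hat\eta+\sqrt{2\pi}\sum_{t=1}^{T-1}\frac{L_t\,w(X_t)}{\sqrt{N_t}} .$$

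*Proof.* Given in Section 5.4. □

Thus, for a fixed Lipschitz model, accuracy $\varepsilon$ needs branching numbers of order $\varepsilon^{-2}$. Up to logarithms, this is the order in the standard analysis of multi-stage SAA (Shapiro 2006), where the tree problem is solved exactly. The size of the tree remains exponential in $T$.

## 4 Computation of the Sweep

Every cut in a two-stage sweep comes from a problem of the form

$$\min_{x\in X}\{\Phi(x)+f_k(x)-p^\top x\},\tag{4}$$

with $\Phi$ convex polyhedral. This is a single-scenario MIP with one extra continuous variable. We give two ways to avoid complete descriptions of the envelopes.

### 4.1 A Nested Benders' Scheme

Lemma 2 describes a convex problem with $N$ stages, to which nested decomposition applies. This scheme keeps the scenarios and generates cuts only where they are needed.

**Algorithm 1.** Set $\hat\Phi_0=0$, and choose constants $\hat\Phi_k\le\Phi_k$ for $k=1,\dots,N$. Repeat the following steps.

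1. Let $z_{N+1}$ minimize $\hat\Phi_N$ over $X$.
2. For $k=N,\dots,1$:
   - Evaluate $\operatorname{co}(\hat\Phi_{k-1}+f_k)$ at $z_{k+1}$, obtaining a tight cut and an optimal distribution in (1).
   - Add the cut to $\hat\Phi_k$ if it raises the value at $z_{k+1}$.
   - Draw $z_k$ from the optimal distribution.

The evaluation can be done by the row generation scheme of van der Laan and Romeijnders (2021), with the scaling factor held fixed. Its subproblems have the form (4).

**Proposition 2.** *Let $Y$ be finite. Suppose that the cuts are taken from a fixed finite description of each envelope, and that all ties are broken by a fixed rule. Then, almost surely, $\min_X\hat\Phi_N=N\hat\eta_N$ after finitely many iterations.*

*Proof.* Given in the appendix. □

### 4.2 Cuts with Prescribed Slopes

An exact envelope might inherit much of the complexity of the scenarios before it. In the Lipschitz case, a number of cuts that is polynomial in $N$ for fixed $n$ preserves the rate. Let

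$$M=\left\lceil\sqrt{2\pi N\log(nN)}\right\rceil,\qquad \mathcal P=L\cdot\{-M,\dots,M\}^n .$$

Starting from $\tilde\Phi_0=0$, let $\alpha_k(p)$ be the value of (4) with $\Phi=\tilde\Phi_{k-1}$, and put

$$\tilde\Phi_k(x)=\max_{p\in\mathcal P}\{\alpha_k(p)+p^\top x\}.$$

Step $k$ solves $(2M+1)^n$ independent MIPs. It then discards both the scenario and the old cuts.

**Proposition 3.** *Under the assumptions of Theorem 2(i), define $\hat\eta_N$ and $\hat x_\sigma$ from $\tilde\Phi_k$, with $\sigma=L\sqrt{\pi N}$. Then the inequalities of Theorem 2(i) hold with $7Lw/\sqrt N$ in place of $\varepsilon_N$.*

*Proof.* Given in the appendix. □

## 5 Proof of Convergence

We follow the minimum of $\Phi_k$ under a random linear perturbation. By Lemma 1, taking an envelope does not change this minimum. It remains to control the effect of adding one scenario.

### 5.1 A Perturbation Estimate

Let $\Psi$ be finite and lsc on a non-empty compact set $S$. Put $\Psi^*(p)=\max_{x\in S}\{p^\top x-\Psi(x)\}$, and let $x(p)$ be a maximizer. For $\lambda\ge0$, define

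$$\Delta(p,\lambda)=\max_{x\in S}\{p^\top x-\Psi(x)+\lambda\|x-x(p)\|\}-\Psi^*(p).$$

This quantity is non-decreasing in $\lambda$. If an lsc function $u$ satisfies $u(x)\ge u(x(p))-\lambda\|x-x(p)\|$ on $S$, then

$$\min_{x\in S}\{\Psi(x)+u(x)-p^\top x\}\ge-\Psi^*(p)+u(x(p))-\Delta(p,\lambda).\tag{5}$$

**Lemma 3.** *For $\sigma>0$,*

$$\mathbb E\Delta(\sigma g,\lambda)\le\frac{\pi\lambda^2}{2\sigma}\,w(S).$$

*If $\lambda\le\sigma$, then $w(S)$ may be replaced by the non-negative number $\mathbb E[g^\top x(2\sigma g)]$.*

*Proof.* Fix $p$. The point $x(p)$ is a subgradient of $\Psi^*$ at $p$, so

$$b(u)=\Psi^*(p+u)-\Psi^*(p)-u^\top x(p)$$

is convex and non-negative. Writing the norm as a maximum over unit vectors gives $\Delta(p,\lambda)=\max_{\|e\|=1}b(\lambda e)$.

Let $g'$ be another standard normal vector, and let $s=\lambda\sqrt{\pi/2}$. Then $\mathbb E[sg'\mid e^\top g'>0]=\lambda e$. Jensen's inequality and $b\ge0$ give

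$$b(\lambda e)\le2\,\mathbb Eb(sg')=2\,\mathbb E[\Psi^*(p+sg')-\Psi^*(p)].$$

Now put $p=\sigma g$ and $\sigma'=\sqrt{\sigma^2+s^2}$. Since $\sigma g+sg'$ is distributed as $\sigma'g$, the subgradient inequality yields

$$\mathbb E\Delta(\sigma g,\lambda)\le2\,\mathbb E[\Psi^*(\sigma'g)-\Psi^*(\sigma g)]\le2(\sigma'-\sigma)\,\mathbb E[g^\top x(\sigma'g)].\tag{6}$$

We have $2(\sigma'-\sigma)\le s^2/\sigma$. The function $r\mapsto g^\top x(rg)$ is non-decreasing by monotonicity of subgradients. Its mean is zero at $r=0$ and never exceeds $w(S)$. Finally, $\sigma'<2\sigma$ if $\lambda\le\sigma$. Both claims follow. □

Let $\Delta_k$ be the function $\Delta$ for $\Psi=\Phi_{k-1}$ and $S=X$. With $p=\sigma g$ and $x_k=x_k(p)$, define

$$D_k=\Phi_k^*(p)-\Phi_{k-1}^*(p)+f_k(x_k).$$

By Lemma 1, $\Phi_k^*=(\Phi_{k-1}+f_k)^*$. Consequently,

$$D_k=\max_{x\in X}\{p^\top x-\Phi_{k-1}(x)+f_k(x_k)-f_k(x)\}-\Phi_{k-1}^*(p).\tag{7}$$

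**Lemma 4.** *For every fixed sequence of scenarios,*

$$\sum_{k=1}^N\mathbb E_gf_k(x_k)\le N\hat\eta_N+\sigma w+\sum_{k=1}^N\mathbb E_gD_k .\tag{8}$$

*For an i.i.d. sample,*

$$\mathbb Ef(\hat x_\sigma)\le\mathbb E\hat\eta_N+\frac{\sigma w}{N}+\frac1N\sum_{k=1}^N\mathbb ED_k .\tag{9}$$

*Proof.* Telescoping gives $\sum_kf_k(x_k)=\Phi_0^*(p)-\Phi_N^*(p)+\sum_kD_k$. Here $\mathbb E_g\Phi_0^*(p)=\sigma w$, and $\mathbb E_g\Phi_N^*(p)\ge\Phi_N^*(0)=-N\hat\eta_N$ by convexity. This proves (8). For an i.i.d. sample, $x_k$ is independent of $\omega_k$, so $\mathbb Ef_k(x_k)=\mathbb Ef(x_k)$. □

### 5.2 Rates for Two-Stage Models

*Proof of Theorem 2.* (i) By (7), $D_k\le\Delta_k(p,L_k)$. Lemma 3 therefore gives $\mathbb E_gD_k\le\pi L_k^2w/(2\sigma)$. By (9), for every $\sigma>0$,

$$\mathbb Ef(\hat x_\sigma)\le\mathbb E\hat\eta_N+\frac{\sigma w}N+\frac{\pi L^2w}{2\sigma}.\tag{10}$$

The stated $\sigma$ makes the error equal to $\varepsilon_N$. The remaining inequalities follow from (3) and $\hat x_\sigma\in X$.

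(ii) Fix $\delta>0$ and take $\sigma=\delta\sqrt N$. Applying (10) with $2\sigma$, and using $\mathbb E\hat\eta_N\le\eta^*$, shows that $\mathbb Ef(\hat x_{2\sigma})\to\eta^*$. Since $f$ is continuous on the compact set $X$ and has a unique minimizer, $\hat x_{2\sigma}\to x^*$ in probability, and hence in mean square. By the Cauchy–Schwarz inequality,

$$\beta_N:=\mathbb E[g^\top\hat x_{2\sigma}]=\mathbb E[g^\top(\hat x_{2\sigma}-x^*)]\to0 .$$

Use the second bound of Lemma 3 when $L_k\le\sigma$, and the first otherwise. As $L_k$ is independent of $\Phi_{k-1}$, inequality (9) gives

$$\sqrt N(\eta^*-\mathbb E\hat\eta_N)\le\delta w+\frac{\pi}{2\delta}\Big(L^2\beta_N+w\,\mathbb E[L_\omega^2\mathbf 1\{L_\omega>\sigma\}]\Big).$$

The expression in large parentheses tends to zero. Since $\delta$ is arbitrary, $\eta^*-\mathbb E\hat\eta_N=o(N^{-1/2})$. Now

$$\hat\eta_N\le\eta_N^{\rm SAA}\le\frac1N\sum_{k=1}^Nf_k(x^*),$$

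and the last term has mean $\eta^*$. The three terms thus differ by $o(N^{-1/2})$ in mean. The central limit theorem for the last term completes the proof.

(iii) Every order has $\sum_kL_k^2=NL^2$. With $\sigma$ as in (i), inequality (8) gives

$$\mathbb E\hat\eta_N\ge\frac1N\sum_{k=1}^N\mathbb Ef_k(x_k)-\varepsilon_N .$$

Given $g$ and the first $k-1$ scenarios, $\omega_k$ is uniform on the set $A$ of the $m=N-k+1$ remaining ones. Hence $\mathbb Ef_k(x_k)\ge\mathbb E\min_Xf_A$, where $f_A$ is the average cost over $A$.

The set $A$ is a uniformly random $m$-subset of $\Omega$. Such a set can also be generated by drawing $m$ scenarios with replacement and completing the drawn set uniformly to size $m$. By symmetry, each member of $A$ is then drawn once on average, given $A$. The conditional mean of the sample average is therefore $f_A$. This is the comparison of Hoeffding (1963). Concavity of the minimum and part (i) give

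$$\mathbb E\min_Xf_A\ge\mathbb E\eta_m^{\rm SAA}\ge\eta^*-\varepsilon_m .$$

Finally, $\frac1N\sum_{m=1}^N\varepsilon_m\le2\varepsilon_N$, and $\hat\eta_N\le\eta^*$ by (3). □

*Proof of Theorem 3.* We first show that a fixed point is rarely close to a jump of $f_\omega$. Split $W=(W_I,W_C)$ into integer and continuous columns. An integer vector $z\in Y$ can be completed to a feasible solution exactly when the right-hand side lies in the closed convex set

$$P_z=W_Iz+\{W_Cy:y\ge0\}.$$

The cheapest completion has finite cost by (A2). By Hoffman's (1952) error bound, this cost is Lipschitz on $P_z$, uniformly in $z$ and $\omega$. Thus there is a constant $J\ge1$ that bounds $\|T_\omega\|$, the oscillation of $f_\omega$ on $X$, and the Lipschitz constant in $x$ of the total cost for each fixed $z$.

Fix $x\in X$, and put $s=h_\omega-T_\omega x$. Let $d$ be the smallest distance from $s$ to a set $P_z$ that does not contain $s$, with $d=\infty$ if there is none. Take $x'\in X$, and let $z$ be optimal at $x'$. If $s\in P_z$, then $f_\omega(x)-f_\omega(x')\le J\|x-x'\|$. Otherwise $d\le J\|x-x'\|$, and so $f_\omega(x)-f_\omega(x')\le J\le J^2\|x-x'\|/d$. In both cases,

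$$f_\omega(x)-f_\omega(x')\le\Lambda_\omega(x)\|x-x'\|,\qquad\Lambda_\omega(x):=\max\{J,J^2/d\}.$$

Within a fixed ball, the points at distance in $(0,r]$ from $P_z$ have volume $O(r)$, by Steiner's formula for convex sets. The vector $s$ has bounded support and bounded density, uniformly in $x$. Since $Y$ is finite, there is a constant $a>0$ such that

$$\mathbb P(\Lambda_\omega(x)>\lambda)\le a/\lambda\qquad\text{for all }x\in X,\ \lambda>0 .$$

By (7), $D_k\le\min\{J,\Delta_k(p,\Lambda_{\omega_k}(x_k))\}$. Given $g$ and the first $k-1$ scenarios, $\Lambda_{\omega_k}(x_k)$ is stochastically dominated by the distribution with density $a\lambda^{-2}$ on $[a,\infty)$. Monotonicity of $\Delta_k$ in $\lambda$, followed by Lemma 3, gives

$$\mathbb ED_k\le\int_a^\infty\mathbb E\min\{J,\Delta_k(p,\lambda)\}\frac{a\,d\lambda}{\lambda^2}\le\int_0^\infty\min\Big\{J,\frac{\pi w\lambda^2}{2\sigma}\Big\}\frac{a\,d\lambda}{\lambda^2}=a\sqrt{\frac{2\pi Jw}{\sigma}} .$$

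Substituting $\sigma=N^{2/3}$ in (9) proves the theorem with $C=w+a\sqrt{2\pi Jw}$. □

### 5.3 Uniform Convergence

We use a standard consequence of compactness.

(F) If continuous functions on a compact set increase pointwise to a possibly extended-valued limit, then their minima converge to the minimum of the limit.

*Proof of Theorem 1.* Envelopes commute with adding affine functions. It therefore suffices to show that $\Phi_N/N\to\operatorname{co}(f)$ uniformly. The limit is finite, convex and lsc on the polytope $\bar X$, so it is continuous (Rockafellar 1970, Theorem 10.2). Fix $\varepsilon>0$.

*Upper bound.* Triangulate $\bar X$ so that $\operatorname{co}(f)$ varies by at most $\varepsilon$ on each simplex. For a vertex $x$ of the triangulation, let $Z$ be optimal in (1) for $f$. Convexity, (3) and the strong law of large numbers give, almost surely,

$$\frac{\Phi_N(x)}N\le\frac1N\sum_{k=1}^N\mathbb E_Zf_k(Z)\to\operatorname{co}(f)(x).$$

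There are finitely many vertices. By convexity, $\Phi_N/N\le\operatorname{co}(f)+2\varepsilon$ on $\bar X$ for all large $N$.

*Lower bound.* Let $\ell$ be affine with $\ell\le f$ on $X$, and put $m_N=\min_{\bar X}(\Phi_N-N\ell)$. Note that $\Phi_N-N\ell$ is the sweep of the functions $f_k-\ell$. The functions

$$f_\omega^\lambda(x)=\min_{x'\in X}\{f_\omega(x')+\lambda\|x-x'\|\}$$

are $\lambda$-Lipschitz, are bounded by $\sup_X|f_\omega|$, and increase to $f_\omega$ as $\lambda\to\infty$. The proof of Theorem 2(i) uses no MIP structure, so it applies to $f_\omega^\lambda-\ell$. Since the sweep is monotone in its summands,

$$\liminf_N\frac{\mathbb Em_N}N\ge\min_X(\mathbb Ef_\omega^\lambda-\ell).$$

By monotone convergence and (F), the right-hand side tends to $\min_X(f-\ell)\ge0$. Hence we may fix $B$ with $\mathbb Em_B\ge-\varepsilon B$.

Divide the sample into consecutive blocks of length $B$. A sweep step is monotone and commutes with adding constants. Replacing the current function by its minimum after each block can therefore only lower the result. Thus $m_N$ is at least a sum of $\lfloor N/B\rfloor$ i.i.d. copies of $m_B$, minus fewer than $B$ final terms $\sup_X|f_k-\ell|$. By (A3), these final terms are $o(N)$ almost surely. The strong law gives $\liminf_Nm_N/N\ge-\varepsilon$.

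By continuity and compactness, finitely many affine minorants $\ell$ have a maximum of at least $\operatorname{co}(f)-\varepsilon$ on $\bar X$. So, almost surely, $\Phi_N/N\ge\operatorname{co}(f)-3\varepsilon$ for all large $N$. Let $\varepsilon\to0$ along a sequence. Convergence of $\hat\eta_N$ then follows from Lemma 1. □

### 5.4 Multi-Stage Models

A subtree receives a convex function from the earlier part of the traversal, and its output is processed further afterwards. We need an estimate that is uniform in both. The concave function $H$ in Lemma 1 provides this.

Let $u_t(x_{t-1},\xi^t)$, $t=1,\dots,T$, be bounded measurable functions. Put $U_{t+1}=\mathbb E[u_{t+1}\mid\xi^t]$ and $U_{T+1}=0$. We call $(u_t)$ a *Lipschitz subsolution* if $u_{t+1}$ is $L_t$-Lipschitz in $x_t$ for some $L_t>0$, and

$$u_t(x_{t-1},\xi^t)\le c_t^\top x_t+U_{t+1}(x_t,\xi^t)\qquad\text{for all }x_t\in F_t(x_{t-1},\xi^t).\tag{11}$$

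Write $e_t=\sqrt{2\pi}\sum_{j=t}^{T-1}L_jw(X_j)/\sqrt{N_j}$, so that $e_T=0$.

**Lemma 5.** *Let $(u_t)$ be a Lipschitz subsolution, and let $\nu$ be a node at stage $t$ with parent $\mu$. Fix its history, a convex polyhedral $\Phi$ and a concave polyhedral $H$ on $\operatorname{conv}(S_\mu)$. Taking expectations over the subtree below $\nu$,*

$$\mathbb E\min_{S_\mu}\big(\operatorname{Sweep}(\nu,\Phi)+H\big)\ge\min_{S_\mu}\big(\Phi+H+\rho_\nu u_t(\cdot,\xi_\nu)\big)-\rho_\nu e_t .\tag{12}$$

*Proof.* We use backward induction on $t$ and the notation of Definition 2. Write $\rho=\rho_\nu$ and $U=U_{t+1}(\cdot,\xi_\nu)$, and view all functions as functions on $S_\nu$. By Lemma 1, the left-hand side of (12) equals $\mathbb E\min_{S_\nu}(\Psi_N+H)$. By (11), the function

$$G=\Psi_0+H+\rho U$$

is bounded below on $S_\nu$ by the minimum on the right-hand side of (12). At a leaf, $G=\Psi_N+H$, and we are done.

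Otherwise, let $N=N_t$ and $\sigma=L_t\sqrt{\pi N/2}$. For $k=0,\dots,N$, define

$$H_k=\frac kNH-\Big(1-\frac kN\Big)\Psi_0-\frac{\rho\sigma}Ng^\top x_t,\qquad a_k=\mathbb E\min_{S_\nu}(\Psi_k+H_k).$$

Every $H_k$ is concave, because $\Psi_0$ is convex. The definition of the width and Jensen's inequality in $g$ give, respectively,

$$a_0\ge-\frac{\rho\sigma}Nw(X_t),\qquad a_N\le\mathbb E\min_{S_\nu}(\Psi_N+H).\tag{13}$$

Fix $k\ge1$. Condition on $g$, on the subtrees of the first $k-1$ children, and on the history of $\nu_k$. The induction hypothesis, applied to $\nu_k$, $\Psi_{k-1}$ and $H_k$, gives

$$a_k\ge\mathbb E\min_{S_\nu}\Big(\Psi_{k-1}+H_k+\frac\rho Nu_{t+1}(\cdot,\xi_{\nu_k})\Big)-\frac\rho Ne_{t+1}.$$

Let $z_k$ minimize $\Psi_{k-1}+H_k$ over $S_\nu$. This point is independent of $\xi_{\nu_k}$. We can write

$$\Psi_{k-1}+H_k=\frac\rho N(\Theta-\sigma g^\top x_t),$$

where $\Theta$ does not depend on $g$. Minimizing $\Theta$ over $x_1,\dots,x_{t-1}$ gives a finite lsc function on a compact subset of $X_t$. Apply (5) and Lemma 3 to this function, and average over $\xi_{\nu_k}$. We obtain

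$$a_k\ge\mathbb E\Big[\Big(\Psi_{k-1}+H_k+\frac\rho NU\Big)(z_k)\Big]-\frac\rho N\Big(\frac{\pi L_t^2w(X_t)}{2\sigma}+e_{t+1}\Big).$$

By construction, $H_k+\frac\rho NU=H_{k-1}+\frac1NG$. The expectation above is therefore at least $a_{k-1}+\frac1N\mathbb EG(z_k)$. Summing over $k$, and using (13) and the value of $\sigma$, we find

$$\mathbb E\min_{S_\nu}(\Psi_N+H)\ge\frac1N\sum_{k=1}^N\mathbb EG(z_k)-\rho e_t .\tag{14}$$

The lower bound on $G$ now gives (12). □

*Proof of Theorem 4.* (ii) The value functions form a Lipschitz subsolution. At the root, take $\Phi=H=0$ and $\rho=1$. Then $G(x)=c_1^\top x+Q_2(x,\xi^1)$, and we may take $z_K=\hat x$. The claim is (14).

(i) Let $\hat v_\nu$ be the value function of the sampled tree at $\nu$. Backward induction gives $\operatorname{Sweep}(\nu,\Phi)\le\Phi+\rho_\nu\hat v_\nu$ on $S_\mu$. It also gives $\mathbb E[\hat v_\nu\mid\xi_\nu]\le v_t(\cdot,\xi_\nu)$, since an expected minimum is at most the minimum of the expectations. This proves the first two claims.

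For convergence, define backwards in $t$

$$u_t^\lambda(x,\xi^t)=\min\{\lambda\|x-x'\|+c_t^\top x_t+U_{t+1}^\lambda(x_t,\xi^t):\ x'\in X_{t-1},\ x_t\in F_t(x',\xi^t)\}.$$

These functions are $\lambda$-Lipschitz and satisfy (11). By (B1) and (B2), they are bounded uniformly in $\lambda$. If $U_{t+1}^\lambda$ increases to $Q_{t+1}$, then (F) shows that $u_t^\lambda$ increases to $v_t$, and monotone convergence gives $U_t^\lambda\uparrow Q_t$. By induction, $u_1^\lambda\uparrow\eta^*$.

Lemma 5 gives $\mathbb E\hat\eta\ge u_1^\lambda-e_1$, with all $L_t=\lambda$. Letting first $\min_tN_t\to\infty$ and then $\lambda\to\infty$ shows that $\mathbb E\hat\eta\to\eta^*$.

Finally, let $x^*$ be an optimal first-stage decision. Then $\hat\eta\le c_1^\top x^*+\frac1{N_1}\sum_k\hat v_{\nu_k}(x^*)$, where the sum runs over the children of the root. The right-hand side is an average of uniformly bounded i.i.d. variables with mean at most $\eta^*$. Hence $\mathbb E(\hat\eta-\eta^*)^+\to0$, and therefore $\mathbb E|\hat\eta-\eta^*|\to0$. □

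## 6 Conclusion

The duality gap of scenario decomposition comes from convexifying the scenarios separately. If each sampled scenario is instead convexified together with the cuts left by its predecessors, then the gap vanishes as the sample grows. Under our boundedness and recourse assumptions this holds for any fixed number of stages, and for Lipschitz costs it holds at the usual sampling rate.

We have not tested the method numerically, and the practical efficiency of Algorithm 1 remains to be studied. For discontinuous costs, it is open whether adaptive scaling factors can improve the order $N^{-1/3}$ within a single sweep.

## Appendix

*Proof of Proposition 1.* (i) By the Gilbert–Varshamov bound, there are $m\ge e^{n/8}$ points $a_i\in\{0,1\}^n$ at pairwise $\ell_1$-distance at least $n/4$. The functions

$$b_i(x)=n^{-1/2}\big(n/8-\|x-a_i\|_1\big)^+$$

are $1$-Lipschitz, and at most one of them is positive at any point. Let $\omega$ be a uniformly random subset of $\{1,\dots,m\}$, let $c=0$, and put $v_\omega=-\sum_{i\in\omega}b_i$. Each $\|x-a_i\|_1$ is affine on the cube. Thus $v_\omega$ is a minimum of finitely many affine functions, and hence a MIP value function.

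We have $\eta^*=-\sqrt n/16$ and $\eta_N^{\rm SAA}=-(\sqrt n/8)\max_i\hat p_i$, where $\hat p_i$ is the fraction of sampled sets containing $i$. The central limit theorem and uniform integrability give

$$\sqrt N(\eta^*-\mathbb E\eta_N^{\rm SAA})\to\frac{\sqrt n}{16}\,\mathbb E\max_{i\le m}g_i .$$

The expected maximum is at least a universal multiple of $\sqrt{\log m}\ge\sqrt{n/8}$. Since $w=n/\sqrt{2\pi}$, the claim follows.

(ii) Let $X=[0,1]$ and $c=1$, let $\omega$ be uniform on $[0,1]$, and let

$$v_\omega(x)=\min\{z:\ z-y=\omega-x,\ z\in\{0,1\},\ y\ge0\}=\mathbf 1\{x<\omega\}.$$

Then $f\equiv1$. Put $\delta=1/(2\lceil N^{1/3}\rceil)$ and $Z_{N+1}=1/2$. Given $Z_{k+1}=z$, let $Z_k=z\pm\delta$ with equal probabilities if $0<z<1$ and $\omega_k\in(z,z+\delta]$. Otherwise, let $Z_k=z$. These points stay in $[0,1]\cap\delta\mathbb Z$ and are feasible in Lemma 2 for every sample.

The point $Z_{k+1}$ is independent of $\omega_k$. From an interior point, a move has probability $\delta$ and saves $1/2$ on average. Hence

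$$\mathbb Ef_k(Z_k)=1-\frac\delta2\,\mathbb P(0<Z_{k+1}<1).$$

Each step adds at most $\delta^3$ to the variance. By Chebyshev's inequality, $\mathbb P(Z_{k+1}\in\{0,1\})\le4N\delta^3\le1/2$. Lemma 2 now gives $\mathbb E\hat\eta_N\le1-\delta/4\le1-N^{-1/3}/16$. □

*Proof of Proposition 2.* By monotonicity, $\hat\Phi_k\le\Phi_k$ throughout. Since $Y$ is finite, $\hat\Phi_{k-1}+f_k$ is a minimum of finitely many convex polyhedral functions on polytopes, so its envelope is polyhedral. Once $\hat\Phi_{k-1}$ stops changing, only finitely many further cuts can enter $\hat\Phi_k$. By induction, all approximations eventually stop changing.

For given approximations, an iteration has finitely many possible paths of positive probability. In particular, only countably many states are reachable. A state in which some path adds a cut is almost surely left. Hence, almost surely, no path adds a cut in the final state. In that state,

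$$\hat\Phi_k(z_{k+1})\ge\mathbb E[\hat\Phi_{k-1}(z_k)+f_k(z_k)\mid z_{k+1}]$$

for all $k$. Taking expectations, summing, and applying Lemma 2 gives

$$\min_X\hat\Phi_N\ge\mathbb E\sum_{k=1}^Nf_k(z_k)\ge\Phi_N(z_{N+1})\ge N\hat\eta_N .$$

The reverse inequality follows from $\hat\Phi_N\le\Phi_N$. □

*Proof of Proposition 3.* Put $\Psi_k=\tilde\Phi_{k-1}+f_k$, and take all conjugates over $X$. Since $\tilde\Phi_k\le\Psi_k$ on $X$, we still have $\mathbb E\hat\eta_N\le\eta^*$. The telescoping argument of Lemma 4 is unchanged, but (7) acquires the additional term $\tilde\Phi_k^*(p)-\Psi_k^*(p)$. We bound its mean.

On $\mathcal P$ we have $\tilde\Phi_k^*\le\Psi_k^*$. For $p\in\operatorname{conv}(\mathcal P)$, round the coordinates independently to neighbouring multiples of $L$, so that the result $\tilde p\in\mathcal P$ has mean $p$. Let $s=L\sqrt{\pi/2}$. For a convex $\psi:\mathbb R\to\mathbb R$ and a centered random variable $\zeta\in[-L,L]$,

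$$\mathbb E\psi(\zeta)\le\tfrac12\big(\psi(-L)+\psi(L)\big)\le\mathbb E\psi(sg_1').$$

The second inequality is Jensen's inequality, given the sign of $g_1'$. Applying this coordinate by coordinate gives

$$\tilde\Phi_k^*(p)\le\mathbb E\Psi_k^*(\tilde p)\le\mathbb E\Psi_k^*(p+sg').$$

The outer two functions of $p$ are convex with subgradients in $\bar X$. Their difference is thus Lipschitz with constant $\operatorname{diam}(X)$. For all $p$, therefore,

$$\tilde\Phi_k^*(p)\le\mathbb E\Psi_k^*(p+sg')+\operatorname{diam}(X)\operatorname{dist}(p,\operatorname{conv}(\mathcal P)).$$

Considering two points of $X$ shows that $\operatorname{diam}(X)\le\sqrt{2\pi}\,w$. Moreover, $\mathbb E(|g_1|-r)^+\le\sqrt{2/\pi}\,e^{-r^2/2}$ for $r\ge0$, and $LM\ge\sigma\sqrt{2\log(nN)}$. At $p=\sigma g$, the distance term thus has mean at most $2\sigma w/N$. Arguing as in (6), we conclude that

$$\mathbb E_g[\tilde\Phi_k^*(\sigma g)-\Psi_k^*(\sigma g)]\le\frac{\pi L^2w}{4\sigma}+\frac{2\sigma w}N .$$

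Adding this to the error in (10), with $\sigma=L\sqrt{\pi N}$, gives $\tfrac{15}4\sqrt\pi\,Lw/\sqrt N\le7Lw/\sqrt N$. □
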